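\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\p}{\bm{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VDR}{V^{\mathrm{DR}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\agr}{\mathrm{agr}}

\begin{document}
\title{The Price of Moment-based Ambiguity in Distributionally Robust Partially Observable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributionally robust partially observable Markov decision process (DR-POMDP) of Nakao, Jiang and Shen, the transition-observation probabilities are random, are revealed after each period, and have a distribution that is known only through moments. We determine how much reward is lost by knowing only moments. With $S$ states, $Z$ observations, horizon $T$ and all moments up to order $k$, the largest possible loss in average reward is $\Theta(\min\{1,S\sqrt{ZT}/k\})$. If the probabilities are also known to stay within relative distance $\rho$ of their means, it is $\Theta(\min\{1,\rho\sqrt{T}/\lceil k/S\rceil\})$. The constants are absolute, and the same rates hold under discounting with $T=1/(1-\beta)$. The value function need not be convex once variances are prescribed. We nevertheless attain the upper bounds by solving one ordinary POMDP, and the resulting policy earns the same expected reward under every distribution in the ambiguity set. When $k$ is a small multiple of $S\sqrt{ZT}$, the true value can be close to one while the distributionally robust value is close to zero. We also show that under the original ambiguity sets of DR-POMDP, a randomized policy loses nothing by ignoring the revealed probabilities.
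\end{abstract}

\section{Introduction}\label{sec:intro}
A partially observable Markov decision process (POMDP) describes a decision maker (DM) who controls a system without seeing its state. She receives noisy observations, summarizes them in a belief, and acts on that belief. The model is used in epidemic control, medical treatment and inventory planning. In all of these areas its probabilities are hard to specify, and they change over time.

Nakao, Jiang and Shen \cite{nakao} propose the distributionally robust POMDP (DR-POMDP) for such systems. In each period the transition-observation probabilities are drawn at random, for example because they depend on the weather. Side information reveals them once the action has been taken. The DM knows only some moments of their distribution, and she maximizes her worst-case reward over all distributions that are consistent with those moments. The purpose of using moments is to be less conservative than robust optimization, and to approach the true model as information accumulates. To our knowledge, it has not been determined how well this purpose can be achieved.

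In this paper, we ask how many moments are needed. If the state is observed, the mean is enough. Under partial observation, the revealed probabilities enter Bayes' rule, so their whole distribution matters. We call the difference between the true optimal value and the distributionally robust value the \emph{price of moment-based ambiguity}. For $S$ states, $Z$ observations, $T$ periods and moments up to order $k$, we prove that its worst-case size is
\[
\Theta\left(\min\left\{1,\ \frac{S\sqrt{ZT}}{k}\right\}\right).
\]
Thus moments up to order $\Theta(S\sqrt{ZT}/\varepsilon)$ are necessary and sufficient for a small error $\varepsilon$. No fixed order is adequate for all horizons, even with three states, two actions and two observations. We also find the sharp rate when the fluctuations are known to be small. In that case, all moments up to order $S$ improve on the mean by at most a constant factor in the worst case.

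The upper bounds are constructive. The DM replaces the side information by a random label whose probabilities are polynomials in the revealed numbers. The known moments then determine the joint law of states, observations and labels, so she faces an ordinary POMDP with no ambiguity. A suitable choice of polynomials discards very little information. The lower bounds show that, in the worst case, no other use of the same moments does better by more than a constant factor.

We first explain why moments have to be prescribed, rather than only bounded from above. For the ambiguity sets in \cite{nakao}, side information has no value at all. For randomized policies, this settles the problem posed in the conclusion of \cite{nakao} of solving DR-POMDP without side information.

Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:problem} defines the model. Section~\ref{sec:value} states the main results. Section~\ref{sec:method} constructs the policy and proves the upper bounds. Section~\ref{sec:instances} builds instances that attain the lower bounds, and Section~\ref{sec:conclusion} lists the remaining questions. The appendices contain the proofs of four lemmas.

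\section{Literature Review}\label{sec:lit}
Ref.\ \cite{smallwood} represents the value function of a POMDP as a maximum of linear functions, and \cite{smith} uses this structure in heuristic search value iteration (HSVI). Ref.\ \cite{osogami} obtains a similar representation for robust POMDP through a minimax argument. Ref.\ \cite{nakao} extends the representation and HSVI to ambiguity sets of the type introduced in \cite{wiesemann,yu}. Ref.\ \cite{rasouli} treats a DM who does not observe the realized probabilities, and \cite{bovy} shows that assumptions on timing and commitment can change the value. Ref.\ \cite{latha} relates robust POMDPs to stochastic games. Our Proposition~\ref{prop:collapse} is a short consequence of the recursion in \cite{osogami,nakao}, once its vectors are read as state-by-state guarantees, as is done for one-sided games in \cite{horak}. None of these papers compares a moment-based value with the true one.

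Ambiguity sets based on two moments are studied in \cite{delage}, and higher moments in \cite{bertsimas,nie}. Two recent papers exhibit limits of moment information in other problems. Ref.\ \cite{cristi} uses different distributions that agree on all their moments, which cannot happen on a probability simplex. Ref.\ \cite{megow} proves lower bounds for a search problem with finitely many known moments.

The closest quantitative results are static. Distributions on an interval with $k$ common moments are within Wasserstein distance $O(1/k)$ \cite{kong}, and \cite{musco} gives noisy and multivariate versions. Applying such a bound period by period gives an error linear in $T$. Static lower bounds do not settle our question either, since a POMDP evaluates the revealed probabilities only through particular convex functions.

Our proofs use several known ideas. The polynomials of Lemma~\ref{lem:label} come from the kernel on the sphere in \cite{newman}; see also \cite{fang}. The simulation in Theorem~\ref{thm:policy} follows the comparison of statistical experiments \cite{lecam}. Constructing distributions with common moments by duality is standard in statistics \cite{lepski}, and the reweighting by $\delta/\xi$ in Section~\ref{sec:instances} is used in \cite{wu}. Lemma~\ref{lem:scale} is a dual form of an estimate for incomplete polynomials in the sense of \cite{lorentz}. The way we combine it with codes resembles the composition of dual polynomials in complexity theory \cite{bun}.

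\section{Problem Description}\label{sec:problem}
Let $\mathcal S$, $\mathcal A$ and $\mathcal Z$ be finite sets of states, actions and observations, with $S=|\mathcal S|\ge2$ and $Z=|\mathcal Z|$. We write $\Delta(\cdot)$ for a probability simplex. A \emph{row} is a vector $\p_{as}\in\Delta(\mathcal S\times\mathcal Z)$. Its entry $p_{as}(s',z)$ is the probability that action $a$ in state $s$ leads to state $s'$ and observation $z$. We put $\p_{asz}=(p_{as}(s',z),\ s'\in\mathcal S)$ and $\p_a=(\p_{as},\ s\in\mathcal S)$. Each pair $(a,s)$ has a known reward $r_{as}\in[0,1]$ and a nonempty ambiguity set $\mathcal D_{as}$ of distributions of its row.

The initial state $s^1$ is drawn from a known belief $\bm b^1$. As in \cite{nakao}, period $t$ has four steps.
\begin{enumerate}
\item The DM chooses an action $a=a^t$.
\item Nature sees $a$ and chooses $\mu_{as}\in\mathcal D_{as}$ for every $s$. The rows $\p_a$ are drawn from $\mu_a=\bigotimes_s\mu_{as}$.
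\item The pair $(s^{t+1},z^t)$ is drawn from $\p_{as^t}$.
\item The DM sees the observation $z^t$ and the side information $\p_a$.
\end{enumerate}
The history consists of past actions, observations and side information. States and rewards are not observed. A policy $\pi$ of the DM is a Borel function of the history and a private random seed. A policy $\gamma$ of nature is a Borel function of the history and the current action. The expected reward is
\[
R(\pi,\gamma)=\E\Big[\sum_{t\ge1}w_t\,r_{a^ts^t}\Big].
\]
We treat two criteria together. For a finite horizon $T$, we take $w_t=1/T$ for $t\le T$ and $w_t=0$ afterwards. For a discount factor $\beta$, we take $w_t=(1-\beta)\beta^{t-1}$ and define $T=1/(1-\beta)$. In both cases,
\begin{equation}\label{eq:weights}
\sum_t w_t=1,\qquad w_t\le w_1=\frac1T,\qquad \sum_t w_t(t-1)\le T.
\end{equation}

A family $\mu=(\mu_{as})$ can be viewed as a constant policy of nature. We define
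\[
\VDR=\sup_\pi\inf_\gamma R(\pi,\gamma),\qquad V(\mu)=\sup_\pi R(\pi,\mu).
\]
The second quantity is the optimal value for a DM who knows $\mu$. If $\mu_{as}\in\mathcal D_{as}$ for all $(a,s)$, then $\VDR\le V(\mu)$.

\section{Value of Moment Information in DR-POMDP}\label{sec:value}
Section~\ref{sec:collapse} treats the ambiguity sets of \cite{nakao}. Section~\ref{sec:main} introduces prescribed moments and states the main results.

\subsection{Ambiguity Sets That Contain Point Masses}\label{sec:collapse}
The main ambiguity set in \cite{nakao} bounds the mean absolute deviation of each entry from a nominal value. The general one imposes affine constraints on the mean of a lifted vector with closed convex support. Both sets are convex, and both still contain a distribution after it is replaced by the point mass at its mean.

\begin{proposition}\label{prop:collapse}
Let $M_{as}$ be the set of means of the distributions in $\mathcal D_{as}$. Suppose that each $M_{as}$ is convex and that $\mathcal D_{as}$ contains the point mass at every point of $M_{as}$. Then $\VDR$ does not change if the DM is restricted to policies that ignore the side information.
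\end{proposition}

\begin{proof}
Truncating the discounted reward after $n$ periods changes it by at most $\beta^n$. We may therefore assume that $w_t=0$ for $t>n$. Put $\Lambda^{n+1}=\{\bm 0\}$. For $t\le n$, let $\Lambda^t$ be the convex hull of the vectors
\begin{equation}\label{eq:generator}
\Big(w_tr_{as}+\inf_{\bm m\in M_{as}}\sum_{z}\bm\alpha_z^\top\bm m_z,\ \ s\in\mathcal S\Big),
\qquad a\in\mathcal A,\quad \bm\alpha_z\in\Lambda^{t+1}\ \ \forall z\in\mathcal Z,
\end{equation}
where $\bm m_z=(m(s',z),\ s'\in\mathcal S)$. These sets are compact. Let $h^t(\bm x)=\max_{\bm\alpha\in\Lambda^t}\bm\alpha^\top\bm x$.

Consider a DM who holds a vector $\bm\alpha\in\Lambda^t$. She writes it as a convex combination of vectors \eqref{eq:generator} and draws one of them with the corresponding probability. She plays its action, and holds its $\bm\alpha_z$ after observing $z$. Given the past, her draw and the state $s$, the law of $(s^{t+1},z^t)$ belongs to $M_{as}$. By backward induction, her expected remaining reward is at least $\alpha_s$. She thus guarantees $h^1(\bm b^1)$ without side information.

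Conversely, for any belief $\bm b$ and action $a$, the minimax theorem gives
\[
\inf_{(\bm m^s)\in\prod_sM_{as}}\ \sum_z h^{t+1}\Big(\sum_sb_s\bm m^s_z\Big)
=\max_{(\bm\alpha_z)}\ \sum_sb_s\inf_{\bm m\in M_{as}}\sum_z\bm\alpha_z^\top\bm m_z
\le h^t(\bm b)-w_t\sum_sb_sr_{as}.
\]
Since $h^{t+1}$ is positively homogeneous, the sum on the left is the expectation of $h^{t+1}$ at the next belief. Let nature play point masses that attain the infimum within $\varepsilon$ in each period. Then every policy earns at most $h^1(\bm b^1)+n\varepsilon$, even with side information.
\end{proof}

Under these ambiguity sets, nature can suppress the fluctuations that side information would reveal. To guarantee any benefit from side information, the DM must exclude this possibility, for example by prescribing variances.

\subsection{Ambiguity Sets with Prescribed Moments}\label{sec:main}
Let $\mu^*=(\mu^*_{as})$ be the true distributions, and let $\mathcal X_{as}$ be a known set that contains the support of $\mu^*_{as}$. For an integer $k\ge1$, we use from now on
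\begin{equation}\label{eq:ambiguity}
\mathcal D_{as}=\Big\{\mu:\ \mu(\mathcal X_{as})=1,\ \ \E_\mu[f]=\E_{\mu^*_{as}}[f]\ \text{ for all polynomials $f$ of degree at most }k\Big\}.
\end{equation}
Suppose that another ambiguity set with this support contains $\mu^*_{as}$ and is defined by constraints of any form on these moments. Then it contains \eqref{eq:ambiguity}, so our lower bounds apply to it as well.

We consider two supports. The first is the whole simplex. The second is
\begin{equation}\label{eq:box}
\mathcal X_{as}=\big\{\p\in\Delta(\mathcal S\times\mathcal Z):\ |\p-\bar\p_{as}|\le\rho\,\bar\p_{as}\ \text{ entrywise}\big\},\qquad 0<\rho\le\tfrac12,
\end{equation}
where $\bar\p_{as}$ is the mean of $\mu^*_{as}$. For the first support, define
\[
\Gap(S,Z,T,k)=\sup\big\{V(\mu^*)-\VDR\big\}.
\]
The supremum is over all finite action sets, rewards, initial beliefs and true distributions. Define $\Gap_\rho(S,Z,T,k)$ in the same way for the support \eqref{eq:box}.

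\begin{theorem}\label{thm:main}
There are absolute constants $\kappa>0$ and $S_0$ such that the following hold for both criteria, all $Z\ge2$ and all $k\ge1$.
\begin{enumerate}
\item[(a)] For $S\ge3$ and $T\ge2$,
\[
\kappa\min\Big\{1,\frac{S\sqrt{ZT}}{k}\Big\}\ \le\ \Gap(S,Z,T,k)\ \le\ \min\Big\{1,\frac{5S\sqrt{ZT}}{k}\Big\}.
\]
\item[(b)] For $S\ge S_0$, $T\ge8$ and $0<\rho\le1/2$,
\[
\kappa\min\Big\{1,\frac{\rho\sqrt T}{\lceil k/S\rceil}\Big\}\ \le\ \Gap_\rho(S,Z,T,k)\ \le\ \min\Big\{1,\frac{27\rho\sqrt T}{\lceil k/S\rceil}\Big\}.
\]
\end{enumerate}
The upper bounds hold for all $S\ge2$ and $T\ge1$.
\end{theorem}

Below the threshold in part (a), the loss can be almost the entire range of the reward.

\begin{theorem}\label{thm:total}
For every $\varepsilon\in(0,1)$ there is $\kappa_\varepsilon>0$ with the following property. If $S,T\ge1/\kappa_\varepsilon$, $Z\ge2$ and $k\le\kappa_\varepsilon S\sqrt{ZT}$, then some instance with the whole simplex as support has
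\[
V(\mu^*)\ge1-\varepsilon\qquad\text{and}\qquad\VDR\le\varepsilon.
\]
This remains true if the ambiguity sets also prescribe the joint distribution of every collection of at most $\kappa_\varepsilon S$ entries of a row.
\end{theorem}

In particular, adding the exact mean absolute deviations, or all marginal distributions, does not prevent the loss. The bounds also govern the quality of decisions. Define the \emph{regret} of a policy $\pi$ as the supremum of $V(\mu)-R(\pi,\mu)$ over all families $\mu$ in the ambiguity sets.

\begin{corollary}\label{cor:regret}
Every instance has a policy whose regret is at most the corresponding upper bound in Theorem~\ref{thm:main}. For the parameters in either part of that theorem, there is an instance with $S+2$ states and horizon $T+1$ (or the same discount factor) in which every policy has regret at least one eighth of the lower bound.
\end{corollary}

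\begin{remark}\label{rem:nonconvex}
The convexity theorem of \cite{nakao} does not extend to $k=2$. Take two periods and one observation, with no reward in the first period. State $1$ moves to states $\pm$ with probabilities $(1\pm\xi)/2$, where $\E\xi=0$ and $\E\xi^2=1/2$. State $2$ moves to them with fixed equal probabilities. The DM then either guesses the sign for a reward of $1$ or takes $3/4$. If her initial belief on states $1,2$ is $(b,1-b)$, her second-period reward is $\frac34+\frac12\E(|b\xi|-\frac12)_+$. For $0\le x\le b$ and $b\ge\frac12$, we have $(x-\frac12)_+\ge(x^2-\frac14)/(b+\frac12)$, with equality at $x=\frac12$ and $x=b$. Hence, for $b\in[1/\sqrt2,1]$,
\[
\min\E\big(|b\xi|-\tfrac12\big)_+=\frac{b^2/2-1/4}{b+1/2}=\frac{2b-1}{4}-\frac{1}{8b+4},
\]
which is strictly concave in $b$. Methods based on supporting hyperplanes of the DR-POMDP value function therefore do not apply.
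\end{remark}

\section{Solution Method}\label{sec:method}
We convert the side information into a label whose law nature cannot influence. Section~\ref{sec:aux} bounds the resulting loss for any labeling scheme, and Section~\ref{sec:labels} supplies schemes with small loss. Square roots of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm.

\subsection{An Auxiliary POMDP without Ambiguity}\label{sec:aux}
A \emph{labeling scheme} consists of a finite set $\mathcal Y$ and, for each $(a,s,z)$ and $y\in\mathcal Y$, a polynomial $\phi^{asz}_y$ of degree at most $k-1$ and a vector $\bm u^{asz}_y\in\mathbb R^S$. For all $\p_{as}\in\mathcal X_{as}$, the numbers $\phi^{asz}_y(\p_{asz})$, $y\in\mathcal Y$, must form a probability distribution. The scheme has \emph{error} $\eta$ if
\begin{equation}\label{eq:error}
\sum_{z\in\mathcal Z}\sum_{y\in\mathcal Y}\phi^{asz}_y(\p_{asz})\,\big\|\sqrt{\p_{asz}}-\bm u^{asz}_y\big\|^2\le\eta^2,
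\qquad\forall a\in\mathcal A,\ s\in\mathcal S,\ \p_{as}\in\mathcal X_{as}.
\end{equation}
For a vector of labels $\bm y\in\mathcal Y^{\mathcal S}$, define
\begin{equation}\label{eq:aux}
\Phi_{az\bm y}(\p_a)=\prod_{j\in\mathcal S}\phi^{ajz}_{y_j}(\p_{ajz}),\qquad
\hat p_{as}(s',z,\bm y)=\E_{\p_a\sim\mu_a}\big[p_{as}(s',z)\,\Phi_{az\bm y}(\p_a)\big].
\end{equation}
The expression inside the expectation is a product of one polynomial for each row, each of degree at most $k$. The rows are independent, so $\hat p_{as}$ is the same for every $\mu_a$ that nature may choose, and it can be computed from the moments. Its entries are nonnegative and sum to one.

The \emph{auxiliary POMDP} has the original states, actions, rewards and initial belief. Its observations are the pairs $(z,\bm y)$, and its probabilities are $\hat p_{as}$. Let $\hat V$ be its optimal value. Algorithm~\ref{alg:policy} defines a policy $\hat\pi$ for DR-POMDP.

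\begin{algorithm}
\caption{Policy $\hat\pi$}\label{alg:policy}
\begin{algorithmic}[1]
\STATE {\bf Input:} moments up to order $k$, a labeling scheme
\STATE compute \eqref{eq:aux} and an optimal policy of the auxiliary POMDP
\FOR{$t=1,2,\ldots$}
\STATE play the action $a$ chosen by that policy, and observe $z$ and $\p_a$
\STATE independently for each $s\in\mathcal S$, draw $y_s$ with probabilities $\phi^{asz}_y(\p_{asz})$, $y\in\mathcal Y$
\STATE pass the observation $(z,\bm y)$ to that policy
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:policy}
Suppose that the labeling scheme has error $\eta$. For all policies $\pi$ and $\gamma$,
\[
R(\hat\pi,\gamma)=\hat V\qquad\text{and}\qquad R(\pi,\gamma)\le\hat V+\eta\sqrt{2T}.
\]
In particular, $\hat V\le\VDR\le V(\mu^*)\le\hat V+\eta\sqrt{2T}$.
\end{theorem}

\begin{proof}
Under $\hat\pi$, the conditional law of $(s^{t+1},z^t,\bm y^t)$, given the past, the state $s$ and the action $a$, is $\hat p_{as}$ whatever nature chooses. The states, actions, observations and labels therefore evolve as in the auxiliary POMDP. This proves the equality.

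For the inequality, we may assume that $\eta\le1$. By conditioning on the seed, we may also assume that $\pi$ is deterministic. In the process generated by $(\pi,\gamma)$, draw labels as in Algorithm~\ref{alg:policy} without using them. We call this the real process.

We construct a policy for the auxiliary POMDP that maintains a simulated history of DR-POMDP. In each period, it applies $\pi$ and $\gamma$ to this history to obtain $a$ and $\mu_a$, and it plays $a$. After observing $(z,\bm y)$, it draws simulated side information $\p_a$ from
\[
\nu_{z\bm y}(d\p_a)=\frac{\Phi_{az\bm y}(\p_a)\,\mu_a(d\p_a)}{\E_{\mu_a}[\Phi_{az\bm y}]}
\]
and appends $(a,z,\p_a)$ to the simulated history. Pairs $(z,\bm y)$ with zero denominator occur with probability zero in both processes. This policy does not use the hidden state, so it earns at most $\hat V$.

Fix a history and a current state $s$, and compare the laws of $(s',z,\bm y,\p_a)$ in the two processes. As a base measure, take counting measure in $(s',z,\bm y)$ combined with $\Phi_{az\bm y}(\p_a)\mu_a(d\p_a)$. By \eqref{eq:aux}, the real and simulated laws have densities
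\[
f=p_{as}(s',z)\qquad\text{and}\qquad
\tilde f=\frac{\hat p_{as}(s',z,\bm y)}{\E_{\mu_a}[\Phi_{az\bm y}]}=\E_{\nu_{z\bm y}}\big[p_{as}(s',z)\big].
\]
For a bounded random variable $X\ge0$ and a real number $u$, Jensen's inequality gives
\[
\E\big(\sqrt X-\sqrt{\E X}\big)^2=2\E X-2\sqrt{\E X}\;\E\sqrt X\le2\,\mathrm{Var}\big(\sqrt X\big)\le2\,\E\big(\sqrt X-u\big)^2.
\]
Apply this under $\nu_{z\bm y}$, with $X=p_{as}(s',z)$ and with $u$ the entry $s'$ of $\bm u^{asz}_{y_s}$. Multiply by $\E_{\mu_a}[\Phi_{az\bm y}]$ and sum over $(s',z,\bm y)$. The labels $y_j$ with $j\ne s$ sum out, and \eqref{eq:error} yields
\[
\int\Big(\sqrt f-\sqrt{\tilde f}\Big)^2\le2\eta^2,\qquad\text{that is,}\qquad\int\sqrt{f\tilde f}\ge1-\eta^2 .
\]
The last integral is the Hellinger affinity of the two laws, and the bound holds for every history and state.

The two processes have the same initial law. Integrating out the periods from last to first shows that the laws of their first $t-1$ periods have affinity at least $(1-\eta^2)^{t-1}$. By the Cauchy--Schwarz inequality, laws with affinity $A$ have total variation distance at most $\sqrt{1-A^2}$. Here this distance is at most $\eta\sqrt{2(t-1)}$. The reward $r_{a^ts^t}$ is a function of $s^1$ and those periods, with values in $[0,1]$. By concavity of the square root and \eqref{eq:weights},
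\[
R(\pi,\gamma)-\hat V\le\sum_tw_t\,\eta\sqrt{2(t-1)}\le\eta\sqrt{2T}.\qedhere
\]
\end{proof}

\begin{remark}
Independence of the rows is used only to show that the moments determine \eqref{eq:aux}. Theorem~\ref{thm:policy} therefore also holds for dependent rows, provided that the joint moments of $\p_a$ are prescribed up to order $S(k-1)+1$.
\end{remark}

\subsection{Choice of the Labels}\label{sec:labels}
One admissible label is a list of $k-1$ independent samples from the revealed row, but its error decreases only like $k^{-1/2}$. The next lemma, proved in Appendix~\ref{app:label}, achieves $k^{-1}$.

\begin{lemma}\label{lem:label}
Let $d\ge2$ and $k\ge1$. There are a set $\mathcal Y$ of size at most $\binom{2k+d}{d+1}$, polynomials $\phi_y$ of degree at most $k-1$, and vectors $\bm u_y\in[0,1]^d$ such that for all $\bm x\in\mathbb R^d_+$ with $\bm1^\top\bm x\le1$,
\[
\phi_y(\bm x)\ge0,\qquad\sum_{y}\phi_y(\bm x)=1,\qquad\sum_y\phi_y(\bm x)\,\|\sqrt{\bm x}-\bm u_y\|^2\le\frac{11d^2}{k^2}.
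\]
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For (a), use Lemma~\ref{lem:label} with $d=S$ for every $(a,s,z)$. Then $\eta^2=11S^2Z/k^2$, and Theorem~\ref{thm:policy} gives the bound because $\sqrt{22}<5$.

For (b), put $m=\lceil k/S\rceil$. Apply Lemma~\ref{lem:label} with $d=2$ and order $m$ at the points $(v,0)$, and let $v_y$ be the square of the first entry of $\bm u_y$. Since $|v-v_y|\le2|\sqrt v-\sqrt{v_y}|$, we obtain a random label $y$ for $v\in[0,1]$ with $\E(v-v_y)^2\le176/m^2$. Its probabilities are polynomials in $v$ of degree at most $m-1$.

Write each entry $x$ of $\p_{asz}$ as $\bar x(1-\rho+2\rho v)$, where $\bar x$ is its mean and $v\in[0,1]$. If $\bar x=0$, take $v=0$. Label the $S$ entries independently. The joint probabilities have degree at most $S(m-1)\le k-1$. With $u=\sqrt{\bar x(1-\rho+2\rho v_y)}$, we have
\[
(\sqrt x-u)^2\le\frac{\rho^2\bar x\,(v-v_y)^2}{1-\rho}\le2\rho^2\bar x\,(v-v_y)^2 .
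\]
The means of all entries of a row sum to one, so \eqref{eq:error} holds with $\eta^2=352\rho^2/m^2$. Theorem~\ref{thm:policy} gives the bound because $\sqrt{704}<27$.
\end{proof}

The auxiliary POMDP is finite, and for fixed $S$ its size is polynomial in $k$. It has a convex value function and can be handled by standard methods such as HSVI \cite{smith}. No optimization over distributions is required.

\section{Worst-case Instances}\label{sec:instances}
Each lower bound uses two families $\mu^+$ and $\mu^-$ with the same moments up to order $k$. If the truth is $\mu^+$, nature may still play $\mu^-$, so
\begin{equation}\label{eq:twopoint}
V(\mu^+)-\VDR\ge V(\mu^+)-V(\mu^-).
\end{equation}
In each instance only one state has random rows. We add unreachable states and unused observations whenever needed to reach the required sizes.

\subsection{Two Building Blocks}\label{sec:blocks}
The first lemma cancels a long range of moments by a small correction. The second provides a small set of words that looks uniform on any small set of coordinates. Both are proved in Appendix~\ref{app:blocks}.

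\begin{lemma}\label{lem:scale}
Let $1\le\ell\le K$ be integers, $\omega\in(0,1/2]$ and $0<\delta\le\omega(\ell/(4K))^2$. There is a random pair $(\xi,\chi)\in[\delta,1]\times\{-1,1\}$ such that
\[
\Pr(\xi=\delta,\ \chi=1)\ge1-\omega\qquad\text{and}\qquad\E[\chi\,\xi^j]=0\quad\text{for }j=\ell,\ldots,K.
\]
\end{lemma}

For two words $\bm c$ and $\bm g$ of length $n$, let $\agr(\bm c,\bm g)$ be the fraction of coordinates in which they agree.

\begin{lemma}\label{lem:code}
For every prime $q$ and $\omega>0$ there is $\theta\in(0,1/2]$ with the following property. If $n\ge1/\theta$ and $\ell=\lfloor\theta n\rfloor$, there is a set $\mathcal C\subseteq\mathbb F_q^n$ such that
\begin{enumerate}
\item[(i)] any $2\ell$ coordinates of a uniformly random word of $\mathcal C$ are independent and uniform;
\item[(ii)] for $\bm g$ uniform on $\mathbb F_q^n$, we have $\E\max_{\bm c\in\mathcal C}|\agr(\bm c,\bm g)-1/q|\le\omega$.
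\end{enumerate}
\end{lemma}

For $q=2$ we identify the alphabet with $\{-1,1\}$, so that $\bm c^\top\bm g/n=2\agr(\bm c,\bm g)-1$.

\subsection{Rare Outbreak Problem}\label{sec:rare}
We begin with a single decision. A \emph{$(d,L)$-pair} consists of two distributions $\lambda^+$ and $\lambda^-$ of a belief $\bm b\in\Delta(\{1,\ldots,d\})$ with the same moments up to order $L$, together with a finite set $\Lambda\subset[0,1]^d$ of reward vectors. Its values are
\[
v^\pm=\E_{\lambda^\pm}[F(\bm b)],\qquad\text{where }F(\bm b)=\max_{\bm\alpha\in\Lambda}\bm\alpha^\top\bm b .
\]
The following lemma is also proved in Appendix~\ref{app:blocks}.

\begin{lemma}\label{lem:static}
There is an absolute constant $\kappa_1>0$ such that, for all $d\ge2$ and $L\ge1$, some $(d,L)$-pair has $v^+-v^-\ge\kappa_1\min\{1,d/L\}$.
\end{lemma}

We now let the decision be triggered by a rare event. This multiplies the order of the common moments by a factor proportional to $\sqrt{ZT}$, while preserving the difference in value up to a constant. One can think of an outbreak of one of $d$ strains, reported by one of $Z-1$ sites.

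\begin{proposition}\label{prop:amplify}
Let $N=Z-1\ge1$ and $\omega\in(0,1/2]$. Suppose that a $(d,L)$-pair is given with $L\ge4k/(\omega\sqrt{NT})$. Then there is an instance with $d+1$ states and $Z$ observations, and there are families $\mu^\pm$ with the same moments up to order $k$, such that
\[
V(\mu^\pm)=W\big((1-\omega')v^\pm+\omega'v^\mp\big)
\]
for some $\omega'\in[0,\omega]$ and $W\in[0,1]$ with $W\ge1-\omega-1/T$.
\end{proposition}

\begin{proof}
If $L<k$, put $\delta=\omega(L/(4k))^2\ge1/(\omega NT)$ and take $(\xi,\chi)$ from Lemma~\ref{lem:scale} with $\ell=L$ and $K=k$. Given this pair, let $U=\xi$ with probability $\delta/\xi$, and let $U=0$ otherwise. If $L\ge k$, put $\delta=U=\chi=1$. In both cases,
\begin{equation}\label{eq:radial}
\E[U\mid\chi]=\delta,\qquad\E[\chi U^j]=0\quad\text{for }L<j\le k,\qquad\omega':=\Pr(\chi=-1)\le\omega .
\end{equation}
For $\mu^+$, draw $\bm b$ from $\lambda^+$ if $\chi=1$ and from $\lambda^-$ if $\chi=-1$, independently of $U$ given $\chi$. For $\mu^-$, exchange $\lambda^+$ and $\lambda^-$. Put $\bm x=U\bm b$. For a monomial $f$ of degree $j\le k$, the two expectations of $f(\bm x)$ differ by
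\[
\E[\chi U^j]\,\big(\E_{\lambda^+}[f]-\E_{\lambda^-}[f]\big).
\]
The second factor vanishes if $j\le L$, and the first vanishes otherwise.

The states are $0,1,\ldots,d$, the observations are $0,1,\ldots,N$, and the initial state is $0$. The actions are the vectors $\bm\alpha\in\Lambda$. Action $\bm\alpha$ earns $0$ in state $0$ and $\alpha_i$ in state $i\ge1$. The states $i\ge1$ are absorbing and produce observation $0$. For every action, the row of state $0$ is built from independent copies $(U_z,\chi_z,\bm b_z,\bm x_z)$, $z=1,\ldots,N$, of the variables above:
\begin{equation}\label{eq:stick}
p(i,z)=x_{z,i}\prod_{1\le z'<z}(1-\bm1^\top\bm x_{z'})\quad(i,z\ge1),\qquad p(0,0)=\prod_{z=1}^N(1-\bm1^\top\bm x_z).
\end{equation}
These entries sum to one, and all others are zero. Each entry is affine in each $\bm x_z$ separately. A polynomial of degree at most $k$ in the row thus has degree at most $k$ in each $\bm x_z$. By independence, it has the same expectation under $\mu^+$ and $\mu^-$.

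Actions affect neither transitions nor information. When an observation $z\ge1$ occurs, the side information gives the DM the belief $\bm b_z$. She learns nothing more about the state, so her best expected reward is $F(\bm b_z)$ in each later period. By the first identity in \eqref{eq:radial}, conditioning on this observation does not change the law of $(\chi_z,\bm b_z)$. This proves the formula for $V(\mu^\pm)$, with
\[
W=\sum_tw_t\Pr(s^t\ne0)=1-\sum_tw_t(1-\delta)^{N(t-1)}.
\]
If $\delta=1$, then $W=1-1/T$. Otherwise we use $(1-\delta)^N\le1/(1+N\delta)$ and \eqref{eq:weights} to obtain $1-W\le\frac1T\big(1+\frac1{N\delta}\big)\le\frac1T+\omega$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Take $d=S-1$, $\omega=1/4$ and $L=\lceil16k/\sqrt{NT}\rceil$. Apply Proposition~\ref{prop:amplify} to the pair from Lemma~\ref{lem:static}. Since $T\ge2$, we have $W\ge1/4$. Moreover, either $L=1$ or $L\le32k/\sqrt{NT}$. Therefore
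\[
V(\mu^+)-V(\mu^-)=W(1-2\omega')(v^+-v^-)\ge\frac{\kappa_1}{8}\min\Big\{1,\frac{(S-1)\sqrt{(Z-1)T}}{32k}\Big\}.
\]
The result follows from \eqref{eq:twopoint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Choose a prime $q\ge4/\varepsilon$, put $\omega=\varepsilon/4$, and take $\theta$ from Lemma~\ref{lem:code}. Let $n=\lfloor(S-1)/q\rfloor$ and $\ell=\lfloor\theta n\rfloor$. For $S$ large in terms of $\varepsilon$, the lemma applies and $\ell\ge\theta S/(4q)$.

Take $d=nq$, with coordinates indexed by $\{1,\ldots,n\}\times\mathbb F_q$. A word $\bm g$ defines the uniform belief on the $n$ coordinates $(i,g_i)$. Let $\lambda^+$ and $\lambda^-$ be the laws of this belief for $\bm g$ uniform on $\mathcal C$ and on $\mathbb F_q^n$, respectively. Any $\ell$ coordinates of the belief have the same joint law in both cases, so the moments agree up to order $\ell$. Let $\Lambda$ consist of the indicator vectors of the sets $\{(i,c_i):1\le i\le n\}$ for $\bm c\in\mathcal C$. Then $F=\max_{\bm c}\agr(\bm c,\bm g)$. We have obtained a $(d,\ell)$-pair with $v^+=1$ and $v^-\le1/q+\omega\le\varepsilon/2$.

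For small enough $\kappa_\varepsilon$, the hypotheses imply $T\ge4/\varepsilon$, $\ell\ge\kappa_\varepsilon S$ and $\ell\ge4k/(\omega\sqrt{NT})$. Proposition~\ref{prop:amplify} gives
\[
V(\mu^+)\ge(1-\varepsilon/2)(1-\varepsilon/4)\ge1-\varepsilon,\qquad V(\mu^-)\le v^-+\omega\le\varepsilon .
\]
Take $\mu^*=\mu^+$. Given all $(U_z,\chi_z)$, any $\ell$ entries of \eqref{eq:stick} depend on at most $\ell$ coordinates of each $\bm b_z$. Their joint law is therefore the same under $\mu^+$ and $\mu^-$. Thus $\mu^-$ remains available to nature under the additional constraints, and $\VDR\le V(\mu^-)$.
\end{proof}

\subsection{Weak Signal Detection Problem}\label{sec:weak}
The previous instances rely on occasional large fluctuations. We now keep every probability close to its mean and let the DM accumulate weak evidence over many periods.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
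Apply Lemma~\ref{lem:code} with $q=2$, $\omega=10^{-5}$ and $n=\lfloor(S-3)/2\rfloor$. Choose $S_0$ so that the lemma applies and $\ell\ge\theta S/8$ for all $S\ge S_0$. Put
\[
K=\max\{k,\ell\},\qquad\delta=\min\Big\{\omega\Big(\frac{\ell}{4K}\Big)^2,\ \frac1{\rho^2T}\Big\},
\]
and take $(\xi,\chi)$ from Lemma~\ref{lem:scale}. Let $\zeta$ be an independent uniform sign. Put $\tau=\zeta\sqrt\xi$ with probability $\delta/\xi$, and $\tau=0$ otherwise. Under $\mu^\pm$, draw $\bm g$ uniformly from $\mathcal C$ if $\chi=\pm1$, and uniformly from $\{-1,1\}^n$ otherwise. The word $\bm g$ is independent of $\tau$ given $\chi$.

\emph{The instance.} The system has two modes and never switches between them. Mode $0$ has states $o_0$ and $o_0'$. Mode $1$ has states $o_1$ and $(i,u)$, for $1\le i\le n$ and $u=\pm1$. The initial state is $o_0$ or $o_1$ with equal probability. An action consists of a word $\bm c\in\mathcal C$ and a guess of the mode. It earns $1$ if the guess is correct and $0$ otherwise. The observations are $\pm1$, and time is divided into rounds of two periods.
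\begin{itemize}
\item In the first period, the observation is $1$. State $o_0$ moves to $o_0'$. State $o_1$ moves to $(i,u)$ with the random probability $(1+\rho\tau g_iu)/(2n)$.
\item In the second period, $o_0'$ returns to $o_0$ with a uniformly random observation. State $(i,u)$ returns to $o_1$ with observation $c_iu$.
\end{itemize}
The random entries have mean $1/(2n)$, so the support condition \eqref{eq:box} holds.

\emph{The moments agree.} A polynomial of degree at most $k$ in the random row is a linear combination of terms $\tau^j\prod_{i\in I}g_i$ with $|I|\le j\le k$. The expectations of such a term under $\mu^+$ and $\mu^-$ differ by $\E[\chi\tau^j]$ times the difference between the averages of $\prod_{i\in I}g_i$ over $\mathcal C$ and over $\{-1,1\}^n$. The latter difference vanishes for $j\le2\ell$. For odd $j$, we have $\E[\chi\tau^j]=0$ by symmetry. For even $j>2\ell$, we have $\E[\chi\tau^j]=\delta\,\E[\chi\xi^{j/2-1}]=0$.

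\emph{Upper bound on $V(\mu^-)$.} The DM learns $\tau\bm g$ after the first period of a round and then chooses $\bm c$. The next observation has mean $0$ in mode $0$ and mean $\rho\tau\bm c^\top\bm g/n$ in mode $1$. The largest absolute mean that she can obtain is
\[
B=\rho|\tau|\max_{\bm c\in\mathcal C}\frac{|\bm c^\top\bm g|}{n}.
\]
The maximum is at most one, and its expectation for uniform $\bm g$ is at most $2\omega$. Since $\E[\tau^2\mid\chi]=\delta$, it follows that under $\mu^-$,
\[
\E B^2\le\rho^2\delta(2\omega+\omega)\le10^{-4}\rho^2\delta .
\]
A sign with mean $x$ has relative entropy at most $x^2$ with respect to a uniform sign. The side information has the same law in both modes. By the chain rule, under any policy, the law of the history before period $t$ in mode $1$ has relative entropy at most $(t-1)\E B^2/2$ with respect to its law in mode $0$. By Pinsker's inequality, the guess in period $t$ is correct with probability at most $\frac12+\frac14\sqrt{(t-1)\E B^2}$. Using \eqref{eq:weights}, we obtain
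\begin{equation}\label{eq:minus}
V(\mu^-)\le\frac12+\frac{\rho\sqrt{\delta T}}{400}.
\end{equation}

\emph{Lower bound on $V(\mu^+)$.} Under $\mu^+$, the event $\{\xi=\delta,\ \chi=1\}$ implies $B=\rho\sqrt\delta$. Hence $\E B\ge x:=\rho\sqrt\delta/2$. In each round, the DM chooses a maximizing $\bm c$ and multiplies the observation by the sign of $\tau\bm c^\top\bm g$, taking the sign of zero to be $1$. Given the mode, this produces independent signs, with mean $0$ in mode $0$ and $\E B$ in mode $1$. She replaces each by a fresh uniform sign with a suitable probability, which gives signs $X_1,X_2,\ldots$ with mean exactly $x$ in mode $1$.

Let $m=\lceil T/8\rceil$ and $\varphi=1/\sqrt m$. Since $T\ge8$, we have $m\le T/4$ and $x\sqrt m\le1/4$. The DM guesses uniformly during the first $m$ rounds. Afterwards, she guesses mode $1$ with probability $(1+Y)/2$, where $Y=\sin(\varphi\sum_{i\le m}X_i)$. In mode $0$, we have $\E Y=0$. In mode $1$,
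\[
\E Y=\mathrm{Im}\,(\cos\varphi+\mathrm{i}x\sin\varphi)^m .
\]
This complex power has modulus at least $(1-\frac1{2m})^m\ge\frac12$. Its argument $m\arctan(x\tan\varphi)$ lies between $x\sqrt m$ and $2x\sqrt m\le\frac12$, by concavity of $\arctan$ and because $\tan\varphi\le2\varphi$. Thus $\E Y\ge x\sqrt m/\pi$ in mode $1$, and each later guess is correct with probability at least $\frac12+x\sqrt m/(4\pi)$. The first $2m$ periods have total weight at most $1/2$, so
\begin{equation}\label{eq:plus}
V(\mu^+)\ge\frac12+\frac{x\sqrt m}{8\pi}\ge\frac12+\frac{\rho\sqrt{\delta T}}{143}.
\end{equation}

Combining \eqref{eq:twopoint}, \eqref{eq:minus} and \eqref{eq:plus} gives
\[
\Gap_\rho(S,Z,T,k)\ge\frac{\rho\sqrt{\delta T}}{250}=\frac1{250}\min\Big\{1,\ \frac{\sqrt\omega}{4}\cdot\frac{\ell}{K}\,\rho\sqrt T\Big\}.
\]
Finally, $\ell/K=\min\{1,\ell/k\}\ge\theta/(8\lceil k/S\rceil)$.
\end{proof}

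\subsection{Regret}
\begin{proof}[Proof of Corollary~\ref{cor:regret}]
By Theorem~\ref{thm:policy}, the regret of $\hat\pi$ is at most $\eta\sqrt{2T}$. For the converse, take one of the instances above, and let $D=V(\mu^+)-V(\mu^-)$. Add an absorbing state with constant reward $(V(\mu^+)+V(\mu^-))/2$ and a new initial state with reward zero. In the new initial state, one action leads to the absorbing state and all others start the old instance.

This choice is made before any side information arrives, and the remaining periods have total weight at least $1/2$. Suppose that a policy starts the old instance with probability $x$. It then loses at least $(1-x)D/4$ under $\mu^+$ and at least $xD/4$ under $\mu^-$. One of these losses is at least $D/8$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined, up to absolute constants, the worst-case price of moment-based ambiguity in DR-POMDP, with and without a bound on the relative size of the fluctuations. Upper bounds on dispersion guarantee no benefit from side information. Prescribed moments recover that benefit in all instances only when their order grows like the square root of the horizon. A policy computed from one ordinary POMDP attains the best possible rate.

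The results are worst-case statements, and a particular application may need far fewer moments. Three questions remain open. Our instances may use a number of actions exponential in $S$, so the dependence on $S$ could be milder for small action sets. Our upper bounds assume exact moments, and we have not determined the effect of estimating them. Finally, Theorem~\ref{thm:total} shows that marginal distributions are not enough, but it does not exclude a slower growth in $T$ for other non-polynomial moment functions.

\begin{thebibliography}{99}

\bibitem{bernstein} Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polyn\^omes de degr\'es donn\'es. {\em Acta Mathematica}, 37:1--57.

\bibitem{bertsimas} Bertsimas, D. and Popescu, I. (2005). Optimal inequalities in probability theory: A convex optimization approach. {\em SIAM Journal on Optimization}, 15(3):780--804.

\bibitem{borwein} Borwein, P. and Erd\'elyi, T. (1995). {\em Polynomials and Polynomial Inequalities}. Springer.

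\bibitem{bovy} Bovy, E.~M., Suilen, M., Junges, S., and Jansen, N. (2024). Imprecise probabilities meet partial observability: Game semantics for robust POMDPs. arXiv:2405.04941.

\bibitem{bun} Bun, M. and Thaler, J. (2022). Approximate degree in classical and quantum computing. {\em Foundations and Trends in Theoretical Computer Science}, 15(3--4):229--423.

\bibitem{cristi} Cristi, A., Russo, M., and Zhang, J. (2026). Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.

\bibitem{delage} Delage, E. and Ye, Y. (2010). Distributionally robust optimization under moment uncertainty with application to data-driven problems. {\em Operations Research}, 58(3):595--612.

\bibitem{fang} Fang, K. and Fawzi, H. (2021). The sum-of-squares hierarchy on the sphere and applications in quantum information theory. {\em Mathematical Programming}, 190:331--360.

\bibitem{horak} Hor\'ak, K., Bo\v{s}ansk\'y, B., Kova\v{r}\'{\i}k, V., and Kiekintveld, C. (2023). Solving zero-sum one-sided partially observable stochastic games. {\em Artificial Intelligence}, 316:103838.

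\bibitem{kong} Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. {\em The Annals of Statistics}, 45(5):2218--2247.

\bibitem{latha} Latha, D., Reji, D., \v{Z}ikeli\'c, D., and Krishna, S. (2026). Reward objectives for robust (PO)MDPs: A law-preserving equivalence with (partially observable) games. arXiv:2610.26568.

\bibitem{lecam} Le~Cam, L. (1986). {\em Asymptotic Methods in Statistical Decision Theory}. Springer.

\bibitem{lepski} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probability Theory and Related Fields}, 113:221--253.

\bibitem{lorentz} Lorentz, G.~G. (1977). Approximation by incomplete polynomials (problems and results). In {\em Pad\'e and Rational Approximation}, pages 289--302. Academic Press.

\bibitem{megow} Megow, N., Stein, C., and Verschae, J. (2026). Distributionally robust search: The power of information and the limits of moments. arXiv:2611.04559.

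\bibitem{musco} Musco, C., Musco, C., Rosenblatt, L., and Singh, A.~V. (2024). Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385.

\bibitem{nakao} Nakao, H., Jiang, R., and Shen, S. (2021). Distributionally robust partially observable Markov decision process with moment-based ambiguity. {\em SIAM Journal on Optimization}, 31(1):461--488. arXiv:1906.05988.

\bibitem{newman} Newman, D.~J. and Shapiro, H.~S. (1964). Jackson's theorem in higher dimensions. In {\em On Approximation Theory}, pages 208--219. Birkh\"auser.

\bibitem{nie} Nie, J., Yang, L., Zhong, S., and Zhou, G. (2021). Distributionally robust optimization with moment ambiguity sets. arXiv:2103.12315.

\bibitem{osogami} Osogami, T. (2015). Robust partially observable Markov decision process. In {\em International Conference on Machine Learning}, pages 106--115.

\bibitem{rasouli} Rasouli, M. and Saghafian, S. (2018). Robust partially observable Markov decision processes. Working paper.

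\bibitem{smallwood} Smallwood, R.~D. and Sondik, E.~J. (1973). The optimal control of partially observable Markov processes over a finite horizon. {\em Operations Research}, 21(5):1071--1088.

\bibitem{smith} Smith, T. and Simmons, R. (2004). Heuristic search value iteration for POMDPs. In {\em Conference on Uncertainty in Artificial Intelligence}, pages 520--527.

\bibitem{szego} Szeg\H{o}, G. (1975). {\em Orthogonal Polynomials}, 4th edition. American Mathematical Society.

\bibitem{wiesemann} Wiesemann, W., Kuhn, D., and Sim, M. (2014). Distributionally robust convex optimization. {\em Operations Research}, 62(6):1358--1376.

\bibitem{wu} Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. {\em IEEE Transactions on Information Theory}, 62(6):3702--3720.

\bibitem{yu} Yu, P. and Xu, H. (2016). Distributionally robust counterpart in Markov decision processes. {\em IEEE Transactions on Automatic Control}, 61(9):2538--2543.

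\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:label}}\label{app:label}
We lift $\bm x$ to the unit sphere of $\mathbb R^{d+1}$ and use a polynomial density that concentrates near the lifted point.

\emph{A concentrated density.} Let $X$ be one coordinate of a uniform point on this sphere, and put $\lambda=(d-1)/2$. The orthonormal polynomials $P_0,P_1,\ldots$ of $X$ are the normalized Gegenbauer polynomials with parameter $\lambda$. They satisfy \cite[Section 4.7]{szego}
\[
xP_j=a_{j+1}P_{j+1}+a_jP_{j-1},\qquad 4a_j^2=1-\frac{\lambda(\lambda-1)}{(j+\lambda)(j+\lambda-1)}\quad(j\ge1),
\]
where $a_j>0$ and $P_{-1}=0$. Put $A=(d-1)^2/k^2$. For $j>k/2$, the fraction is nonpositive if $\lambda\le1$ and is at most $\lambda^2/j^2\le A$ otherwise. Hence $2a_j\ge1-A$ for these $j$.

Let $j_0=\lfloor k/2\rfloor$ and $m=\lceil k/2\rceil$. Let $(c_1,\ldots,c_m)$ be the positive unit vector with $c_i$ proportional to $\sin(i\pi/(m+1))$. It is an eigenvector of the adjacency matrix of a path, which gives $\sum_{i<m}c_ic_{i+1}=\cos(\pi/(m+1))$. The polynomial $Q=\sum_{i=1}^mc_iP_{j_0+i-1}$ has degree $k-1$ and satisfies $\E[Q(X)^2]=1$. Moreover,
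\begin{equation}\label{eq:concentrate}
\E[XQ(X)^2]=2\sum_{i<m}a_{j_0+i}c_ic_{i+1}\ge(1-A)\cos\frac{\pi}{m+1}\ge1-\frac{(d-1)^2+2\pi^2}{k^2}.
\end{equation}

\emph{Finitely many labels.} By Carath\'eodory's theorem, there are at most $\binom{2k+d}{d+1}$ points $\bm e_y$ on the sphere, with positive weights $\omega_y$, that integrate all polynomials of degree at most $2k-1$ exactly with respect to the uniform distribution. For a unit vector $\bm v$, put $\psi_y(\bm v)=\omega_yQ(\bm e_y^\top\bm v)^2$. By rotation invariance and \eqref{eq:concentrate},
\begin{equation}\label{eq:sphere}
\sum_y\psi_y(\bm v)=1,\qquad\sum_y\psi_y(\bm v)\|\bm v-\bm e_y\|^2=2-2\E[XQ(X)^2]\le\frac{2(d-1)^2+4\pi^2}{k^2}\le\frac{11d^2}{k^2},
\end{equation}
where the last step uses $d\ge2$.

\emph{Return to the simplex.} Put $x_{d+1}=1-\bm1^\top\bm x$. Let $\phi_y(\bm x)$ be the average of $\psi_y$ over the $2^{d+1}$ vectors $\bm v=(\pm\sqrt{x_1},\ldots,\pm\sqrt{x_{d+1}})$. Averaging removes every monomial with an odd exponent, so $\phi_y$ is a polynomial in $\bm x$ of degree at most $k-1$. Let $\bm u_y$ consist of the absolute values of the first $d$ entries of $\bm e_y$. For every choice of signs, $\|\sqrt{\bm x}-\bm u_y\|\le\|\bm v-\bm e_y\|$. Averaging \eqref{eq:sphere} over the signs proves the lemma.\qed

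\section{Proofs of Lemmas~\ref{lem:scale}, \ref{lem:code} and \ref{lem:static}}\label{app:blocks}
We write $\|P\|_I$ for the supremum norm on an interval $I$, and we use two classical results.
\begin{itemize}
\item \emph{V.~A.~Markov's inequality} \cite{borwein}. If $P$ has degree at most $K$ and $1\le\ell\le K$, then
\[
\|P^{(\ell)}\|_{[-1,1]}\le\frac{K^2(K^2-1)\cdots(K^2-(\ell-1)^2)}{1\cdot3\cdots(2\ell-1)}\,\|P\|_{[-1,1]}.
\]
\item \emph{Bernstein's theorem} \cite{bernstein}. There is an absolute constant $\kappa_2>0$ such that, for all $L\ge1$, every polynomial of degree at most $L$ has distance at least $\kappa_2/L$ from $|x|$ in the norm $\|\cdot\|_{[-1,1]}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $P$ belong to the span of $1,x^\ell,x^{\ell+1},\ldots,x^K$. Its derivatives of orders $1,\ldots,\ell-1$ vanish at zero. We apply Taylor's theorem, Markov's inequality rescaled to $[0,1]$, and $(2\ell)!\ge(2\ell/e)^{2\ell}$. For $0\le x\le\delta$, this gives
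\[
|P(x)-P(0)|\le\frac{(4K^2\delta)^\ell}{(2\ell)!}\|P\|_{[0,1]}\le\Big(\frac{e^2K^2\delta}{\ell^2}\Big)^\ell\|P\|_{[0,1]}\le\frac\omega2\|P\|_{[0,1]}.
\]
It follows that $|P(x)|\le|P(\delta)|+\omega\|P\|_{[0,1]}$ on $[0,\delta]$, and hence that $\|P\|_{[0,1]}\le2\|P\|_{[\delta,1]}$. Therefore $|P(0)-P(\delta)|\le\omega\|P\|_{[\delta,1]}$.

By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\sigma$ on $[\delta,1]$, of total variation at most $\omega$, with $\int P\,d\sigma=P(0)-P(\delta)$ for all such $P$. In particular, $\delta^j+\int x^jd\sigma=0$ for $\ell\le j\le K$. Place a unit mass at $(\delta,1)$, the positive part of $\sigma$ on $\{\chi=1\}$, and its negative part on $\{\chi=-1\}$. The total mass is at most $1+\omega$, and normalizing gives the required law.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
We use the greedy construction of Gilbert and Varshamov. Put $m=2\ell\le n$ and
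\[
M=\sum_{j<m}\binom nj(q-1)^j\le q^{m-1}(en/m)^m .
\]
Let $r$ be the least integer with $q^r>M$. Choose $\bm h_1,\ldots,\bm h_n\in\mathbb F_q^r$ successively, so that none is a linear combination of fewer than $m$ of its predecessors. At each step at most $M$ vectors are excluded, so this is possible. Any $m$ of the chosen vectors are linearly independent. The code $\mathcal C=\{(\bm h_i^\top\bm v)_{i\le n}:\bm v\in\mathbb F_q^r\}$ therefore satisfies (i), and $|\mathcal C|\le qM\le(eqn/m)^m$.

For fixed $\bm c$ and uniform $\bm g$, the variable $\agr(\bm c,\bm g)$ is an average of $n$ independent indicators with mean $1/q$. Hoeffding's lemma and the usual bound for a maximum of sub-Gaussian variables give
\[
\Big(\E\max_{\bm c\in\mathcal C}|\agr(\bm c,\bm g)-1/q|\Big)^2\le\frac{\ln(2|\mathcal C|)}{2n}\le\frac{\theta\ln2}{2}+\theta\ln\frac{eq}{2\theta}.
\]
Here we used $1/n\le\theta$ and $m\le2\theta n$. The right-hand side is at most $\omega^2$ for small enough $\theta$.
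\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Take $\theta$ from Lemma~\ref{lem:code} with $q=2$ and $\omega=1/4$, and put $n=\lfloor d/2\rfloor-1$. Unused coordinates of beliefs and reward vectors are set to zero.

Suppose first that $n<1/\theta$, so that $d$ is bounded by an absolute constant. By Bernstein's theorem and the Hahn--Banach theorem, some signed measure on $[-1,1]$ of total variation one annihilates all polynomials of degree at most $L$ and gives $|x|$ an integral of at least $\kappa_2/L$. Its positive and negative parts each have mass $1/2$. Double them to obtain two laws of $x$, and put $\bm b=(\frac{1+x}2,\frac{1-x}2)$. With $\Lambda=\{(1,0),(0,1)\}$, we have $F(\bm b)=(1+|x|)/2$ and $v^+-v^-\ge\kappa_2/L$, as required.

Now let $n\ge1/\theta$, and take $\ell$ and $\mathcal C$ from Lemma~\ref{lem:code}. Then $\theta d/10\le\ell\le d$. We may assume that $L\ge\ell$, because a $(d,\ell)$-pair is also a pair of every smaller order. Take $(\xi,\chi)$ from Lemma~\ref{lem:scale} with $K=L$, $\omega=1/4$ and $\delta=(\ell/(8L))^2$. Let $\zeta$ be an independent uniform sign. Put $\tau=\zeta\sqrt\xi$ with probability $\sqrt{\delta/\xi}$, and $\tau=0$ otherwise.

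Under $\lambda^\pm$, draw $\bm g$ uniformly from $\mathcal C$ if $\chi\zeta=\pm1$, and uniformly from $\{-1,1\}^n$ otherwise. The word $\bm g$ is independent of $\tau$ given $\chi\zeta$. The belief has $2n+2\le d$ coordinates, namely
\[
b_{(0,u)}=\frac{1+u\tau}4,\qquad b_{(i,u)}=\frac{1+u\tau g_i}{4n}\qquad(1\le i\le n,\ u=\pm1).
\]
Let $\E_{\mathcal C}$ and $\E_{\mathrm{unif}}$ denote averages over $\mathcal C$ and over $\{-1,1\}^n$. For any product $f(\tau)h(\bm g)$, the expectations in the two cases differ by
\begin{equation}\label{eq:difference}
\E[\chi\zeta f(\tau)]\,\big(\E_{\mathcal C}[h]-\E_{\mathrm{unif}}[h]\big).
\end{equation}
A polynomial of degree at most $L$ in $\bm b$ is a linear combination of terms $\tau^j\prod_{i\in I}g_i$ with $|I|\le j\le L$. If $j\le2\ell$, the second factor in \eqref{eq:difference} vanishes. If $j>2\ell$, the first factor equals
\[
\sqrt\delta\;\E[\zeta^{j+1}]\;\E[\chi\xi^{(j-1)/2}].
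\]
This vanishes by symmetry for even $j$, and by Lemma~\ref{lem:scale} for odd $j$. The moments therefore agree up to order $L$.

Let $\Lambda$ contain the constant vector $1/2$ and, for each $\bm c\in\mathcal C$, the vector with entries $\alpha_{(0,u)}=(1+u)/2$ and $\alpha_{(i,u)}=(1+uc_i)/2$. For the latter, $\bm\alpha^\top\bm b=\frac12+\frac\tau2\agr(\bm c,\bm g)$. Hence
\[
F(\bm b)=\frac12+\frac{\tau_+}{2}\max_{\bm c\in\mathcal C}\agr(\bm c,\bm g).
\]
We have $\E[\chi\zeta\tau_+]=\frac12\sqrt\delta\,\E\chi\ge\frac14\sqrt\delta$. The maximum equals $1$ on $\mathcal C$, and its average over $\{-1,1\}^n$ is at most $3/4$. By \eqref{eq:difference},
\[
v^+-v^-\ge\frac{\sqrt\delta}{32}=\frac{\ell}{256L}\ge\frac{\theta}{2560}\cdot\frac dL .\qedhere
\]
\end{proof}

\end{document}
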